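# Limits of Side Information in Error-Free Percolation Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A percolation algorithm matches two correlated graphs one pair at a time, never revises a match, and reads only the edges at matched vertices. Singhal, Cullina and Kiyavash gave conditions under which community labels or an imperfect matching keep particular algorithms of this kind from making errors. We determine how far these conditions can be weakened by any percolation algorithm, even one with unlimited computation and adaptively chosen seeds.

The setting is the correlated Stochastic Block Model with logarithmic degrees, a constant sampling parameter, and $K\le n^{1-\Omega(1)}$ equal communities. Either $K\to\infty$ or the two edge probabilities coincide. The imperfect matching has uniformly random errors, independent of the edges. With just enough seeds for two-mark percolation and no imperfect matching, $\omega(\sqrt{\log n})$ communities are necessary and sufficient to avoid all errors with high probability. The fixed-threshold algorithm needs $\omega(\log^2 n)$. With one seed and $O(\sqrt{\log n})$ communities, an imperfect matching of accuracy $\omega(1/\sqrt{\log n})$ is necessary and sufficient. In the critical window, provided that percolation can start, we find the exact limit of the best success probability.

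## 1 Introduction

In network deanonymization, an attacker holds two correlated graphs on the same users and tries to pair up their vertices. Percolation is a standard method for this task [2]. It starts from correct pairs, called seeds. Each matched pair gives a mark to every pair of its neighbors, and pairs with enough marks are matched in turn. A low threshold on the marks saves seeds but invites errors.

Singhal, Cullina and Kiyavash [1] asked whether other side information eases this trade-off. Their Theorem 2 states that threshold two makes no errors when $K=\omega(\log^2 n)$ communities are known. Their Theorem 3 lowers the threshold for the pairs of an imperfect matching. When the lower threshold is one, its hypothesis forces that matching to be entirely correct with high probability. Both theorems give sufficient conditions for particular rules. They leave open how much side information the best rule needs.

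**Contributions.** We answer this question for all percolation algorithms, in the model of Section 3. Let $\lambda=\Theta(\log n)$ be the asymptotic mean degree of the intersection graph, and let $\beta\le1/2$ be the accuracy of the imperfect matching. There are two critical seed numbers, $\Phi_2=n/(2\lambda^2)$ and $\Phi_3$. The latter is given in (1), and has order $n/\lambda^{3/2}$ when $\beta=O(1/\sqrt\lambda)$. Up to a factor $1\pm\varepsilon$, the following numbers of seeds are necessary and sufficient to percolate without errors with high probability (Theorems 1, 2 and 4).

| | $K=O(\sqrt{\log n})$ | $K=\omega(\sqrt{\log n})$ |
|---|---|---|
| $\beta=O(1/\log n)$ | $\Phi_3$ | $\Phi_2$ |
| $\beta=\omega(1/\log n)$ and $\beta=O(1/\sqrt{\log n})$ | $\Phi_3$ | $1$ |
| $\beta=\omega(1/\sqrt{\log n})$ | $1$ | $1$ |

Thus the number of communities in [1] can be reduced from $\omega(\log^2 n)$ to $\omega(\sqrt{\log n})$, and no further. Labels alone cannot take the number of seeds below $\Phi_2$. In the critical window, the lower bound and the algorithm have the same limiting success probability, given in (8).

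The improvement requires a different algorithm. The condition $K=\omega(\log^2 n)$ is necessary for the two-mark rule of [1], and the two-threshold rule with lower threshold one fails for $1/\log n\le\beta\le1/2$ (Theorem 3).

The lower bounds rest on an exact formula for the probability that an adaptively chosen pair is wrong. Pairs with three pieces of evidence are safe, but early in the process there are too few of them. Every algorithm must cover the shortfall with guesses, and the formula gives the least risk per guess.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the lower bounds, Section 5 gives the matching algorithm, and Section 6 concludes.

## 2 Literature Review

Yartseva and Grossglauser [2] analyzed percolation matching with a fixed threshold $r\ge4$. They located its critical number of seeds using the bootstrap percolation results of Janson, Łuczak, Turova and Vallier [3]. They also proposed a deferred variant, which matches a best pair only when no unused pair is left. Our algorithm refines that idea, and our way of exposing edges is adapted from [3].

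Kazemi, Hassani and Grossglauser [4] showed that threshold two tolerates wrong seeds if $o(n)$ errors are allowed. Lubars and Srikant [5] and Yu, Xu and Lin [6] corrected an imperfect matching by counting witnesses from all of its pairs. Mossel and Xu [7] reduced the number of seeds by using large neighborhoods. Seedless algorithms are known for sufficiently large constant correlation, with communities [8] and without them [9, 10]. These methods read edges at vertices that they have not yet matched, and can therefore need less side information than our table shows. Remark 1 explains what our bounds imply for them.

Converse results for estimators that see both graphs in full appear in [11, 12, 13]. The earlier converses for percolation that we know of concern a fixed threshold and show that the process stops. We are not aware of an earlier bound covering all adaptive rules.

## 3 The Graph Matching Problem

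### 3.1 Correlated Graphs and Side Information

Fix $a\ge b>0$ and $s,\alpha\in(0,1)$. The users $[n]$ form $K\le n^\alpha$ communities of equal size. The underlying graph has independent edges, with probability $p=a\log n/n$ within communities and $q=b\log n/n$ between them. We assume throughout that $a=b$ or $K\to\infty$. The case $K=1$, $a=b$ is the Erdős–Rényi model without labels.

Each of $G_1$ and $G_2$ keeps each edge independently with probability $s$. The vertices of $G_2$ are renamed by a uniformly random community-preserving bijection $\pi$. The attacker knows the parameters and the community labels in both graphs.

The attacker also has an imperfect matching $F$ with accuracy $\beta\in[0,1/2]$. Independently for each $i$, and independently of the edges, $F(i)=\pi(i)$ with probability $\beta$. Otherwise $F(i)$ is a uniform vertex of $G_2$ in the community of $i$. Like the output of the naive algorithm in [1], $F$ need not be injective. A user $i$ is *endorsed* if $F(i)=\pi(i)$.

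### 3.2 Problem Formulation

**Modeling the Attacker** A *percolation algorithm* makes a sequence of moves of three kinds.

- *Request.* It names an unmatched vertex of either graph, which is then matched to its true partner. At most $\Phi$ requests are allowed. These are the seeds.
- *Guess.* It matches two unmatched vertices $i\in V(G_1)$ and $j\in V(G_2)$ with the same label. The guess is *right* if $j=\pi(i)$, and is an *error* otherwise.
- *Open.* It picks a matched pair $(u,u')$ and learns the neighbors of $u$ in $G_1$ and of $u'$ in $G_2$.

Each move may depend arbitrarily on the labels, on $F$, on everything learned so far, and on private randomness. We follow a run only up to its first error. The run *succeeds* if it matches $n/2$ users before that error. Let $P^*$ be the largest success probability of any percolation algorithm.

From now on, a *pair* consists of two unmatched vertices with the same label, one from each graph. An opened user $u$ *marks* $(i,j)$ if $ui\in E(G_1)$ and $\pi(u)j\in E(G_2)$. The *score* of $(i,j)$ is its number of marks, plus one if $F(i)=j$.

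*Remark 1.* Suppose an algorithm also inspects the edges of up to $\Psi$ unmatched vertices. It can be simulated by requesting and opening those vertices. Theorems 1 and 2 therefore apply to it with $\Phi+\Psi$ in place of $\Phi$.

**Critical Parameters** Put
$$\lambda=nqs^2,\quad L=\frac{n}{\lambda^{3/2}},\quad T=\lceil 3L\rceil,\quad \Phi_2=\frac{n}{2\lambda^2},\quad \Phi_3=\varphi^*(\beta\sqrt\lambda)\,L, \tag{1}$$
where
$$\varphi^*(\eta)=\max_{\tau\ge0}\Big(\tau-\frac{\eta\tau^2}{2}-\frac{\tau^3}{6}\Big)=\frac{(\eta^2+2)^{3/2}-\eta^3}{3}-\eta .$$
The maximum is attained at $\tau^*=\sqrt{\eta^2+2}-\eta\le\sqrt2$.

The *critical window* is the regime in which
$$\beta\sqrt\lambda\to\eta,\qquad K/\sqrt\lambda\to\kappa,\qquad \Phi/L\to\varphi$$
with $\eta,\kappa,\varphi\in[0,\infty)$. There we write
$$\Gamma=\max\Big\{s^2\eta,\ \frac{s^4\kappa}{(1-s^2)^2}\Big\}.$$
Throughout, $\varepsilon\in(0,1)$ is fixed and $c$ denotes a positive constant that may change from line to line. "With high probability" means with probability $1-o(1)$.

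## 4 Lower Bounds for Percolation Algorithms

### 4.1 The Risk of a Guess

A *history* $\mathcal H$ consists of everything the algorithm knows, together with the fact that it has made no error. Define
$$\theta(\nu)=\frac{1-2\nu s+\nu s^2}{\nu(1-s)^2},\qquad w=1+\frac{\beta n}{(1-\beta)K}.$$
Then $1\le\theta(p)\le\theta(q)\le 1/(q(1-s)^2)$. Let $\nu_{ui}\in\{p,q\}$ be the underlying edge probability between $u$ and $i$. The *weight* of a pair is
$$W(i,j)=w^{\mathbf 1(F(i)=j)}\prod_{u\text{ marks }(i,j)}\theta(\nu_{ui})\ \ge 1 .$$

**Lemma 1.** *Given $\mathcal H$, the restriction of $\pi$ to the unmatched users is a community-preserving bijection with probability proportional to $\prod_i W(i,\pi(i))$.*

*Proof.* Fix the private randomness. The history occurs exactly when $\pi$ contains the matched pairs, and $F$ and the opened neighborhoods take their observed values. Given such a $\pi$, the likelihood of these values is a product. Factors involving only matched users do not depend on the rest of $\pi$.

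Let $u$ be opened and $i$ unmatched. Put $A=\mathbf 1(ui\in E(G_1))$, $B=\mathbf 1(\pi(u)\pi(i)\in E(G_2))$ and $\nu=\nu_{ui}$. With $p_{00}=1-2\nu s+\nu s^2$ and $p_{10}=\nu s(1-s)$, the probability of $(A,B)$ is
$$p_{00}\,(p_{10}/p_{00})^{A+B}\,\theta(\nu)^{AB}.$$
The product of the first two factors over the unmatched users of a community does not depend on $\pi$. Finally, the observed value of $F(i)$ has probability $(1-\beta)(K/n)\,w^{\mathbf 1(F(i)=\pi(i))}$. ∎

Suppose the algorithm now guesses $(i,j)$. For the analysis only, form a random set $Z$. Each unmatched user $v\ne i$ in the community of $i$ joins $Z$ independently with probability $1/W(v,\pi(v))$. Define the *risk* of the guess as
$$R=\frac{\big(\sum_{v\in Z}W(i,\pi(v))\big)\big(\sum_{v\in Z}W(v,j)\big)}{|Z|\,W(i,j)}\ \ge\ \frac{|Z|}{W(i,j)}, \tag{2}$$
with $R=0$ if $Z$ is empty.

**Lemma 2.** $P(\pi(i)\ne j\mid\mathcal H)=\mathbb E[R\,\mathbf 1(\pi(i)=j)\mid\mathcal H]$.

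*Proof.* By Lemma 1, different communities are independent, so we work in that of $i$. We expand $W=1+(W-1)$, as in the random-cluster coupling [14]. Among the pairs of $\pi$ that contain neither $i$ nor $j$, keep each independently with probability $1-1/W$. Call the kept set $D$.

The probability of $(\pi,D)$ is proportional to $\prod_{e\in D}(W(e)-1)$ times the weights of the one or two pairs of $\pi$ that contain $i$ or $j$. Condition on $D$. Let $I$ and $J$ be the unmatched vertices on the two sides, other than $i$ and $j$, that $D$ does not cover. Put $d=|I|=|J|$.

The completions with $\pi(i)=j$ have total weight $d!\,W(i,j)$. There are no other completions if $d=0$. Otherwise the others have total weight
$$(d-1)!\sum_{l\in J}W(i,l)\sum_{k\in I}W(k,j).$$
The ratio of the second total to the first is determined by $D$ and $\mathcal H$. On the event $\pi(i)=j$, the set $I$ has the law of $Z$ and $J=\pi(I)$, so the ratio is $R$. Averaging over $D$ proves the claim. ∎

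We next add up the risks. Let some guesses be called *charged*, according to a rule that depends only on the history.

**Lemma 3.** *Let $\rho>0$, and suppose that the expected number of right charged guesses with $R<\rho$ is $o(N)$. For every fixed $\delta\in(0,1)$, the probability of making $N$ right charged guesses is at most*
$$\exp\Big(-(1-\delta)\frac{N\rho}{1+\rho}\Big)+o(1).$$

*Proof.* Condition on the history before the $\ell$-th charged guess. Let $h_\ell$ be the probability that this guess is an error, and $e_\ell$ the probability that it is right with $R<\rho$. Set both to zero if the guess is never made. If it is made, Lemma 2 gives $h_\ell\ge\rho(1-h_\ell-e_\ell)$, so
$$h_\ell\ge\frac{\rho}{1+\rho}(1-e_\ell).$$
By Markov's inequality, $\sum_\ell e_\ell\le\delta N$ with high probability.

Since $(1-h)e^h\le1$, the products $\prod_{k\le\ell}e^{h_k}\mathbf 1(\text{no error at charged guess }k)$ form a supermartingale. Hence the probability that the first $N$ charged guesses are right and $\sum_{\ell\le N}h_\ell\ge y$ is at most $e^{-y}$. Take $y=(1-\delta)N\rho/(1+\rho)$. ∎

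### 4.2 Counting Marks

We generate the edges from arrays fixed in advance. Each community has a *light* and a *heavy* array, each with one row per user and $n$ columns. The entries are independent of each other and of $(\pi,F)$. They equal $11$, $10$ and $01$ with probabilities $\nu s^2$, $\nu s(1-s)$ and $\nu s(1-s)$, and equal $00$ otherwise. Here $\nu=q$ in light arrays and $\nu=p$ in heavy arrays.

When $u$ is opened, each community reads the next column of one array. It uses the heavy array if it contains $u$ and $a>b$, and the light array otherwise. For unmatched $v$, the two digits in row $v$ say whether the users $u$ and $v$ are adjacent in $G_1$ and in $G_2$. Edges between matched users that are not yet determined are drawn separately. An unmatched user has never been opened, so this construction gives the correct law up to the first error.

For any user $v$, matched or not, let $m_v(t)$ count the entries $11$ read in its rows during the first $t$ openings. Let $m_v^\circ(t)$ count the light ones. While $v$ is unmatched, $m_v(t)$ is the number of marks of its true pair. Write $\psi_j(x)=P(\mathrm{Poi}(x)\ge j)$.

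**Lemma 4.** *Fix a set $V_0$ of $n-o(n)$ users. With probability $1-n^{-\omega(1)}$, the following holds for every order of openings, every $t\le n$ and $j\in\{1,2,3\}$. The number of $v\in V_0$ with $m_v(t)\ge j$ is*
$$(1+o(1))\,n\,\psi_j(\lambda t/n)+O\big(n^{(2+\alpha)/3}\big).$$
*The same holds for $m_v^\circ$. If only endorsed users are counted, the main term is multiplied by $\beta$.*

*Proof.* Apply Hoeffding's inequality for each community and each possible number of light and heavy columns read. All these counts are within $\sqrt{n/K}\log n$ of their means, with the stated probability. The total deviation is at most $\sqrt{nK}\log n$. Poisson approximation costs $O(np^2)$ per user, and a user is endorsed with probability $\beta+O(K/n)$. All three effects fit in the error term.

Put $x=\lambda t/n$, and let $t_k$ be the number of heavy columns read by community $k$. The relevant Poisson mean is $x_k=x(1+(a/b-1)t_k/t)$ for $m_v$, and $x_k=x(1-t_k/t)$ for $m_v^\circ$. Since $\psi_j(x)$ increases and $\psi_j(x)/x^j$ decreases,
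$$\psi_j(x_k)=\psi_j(x)\big(1+O(t_k/t)\big).$$
As $\sum_k t_k\le t$, averaging over communities gives relative error $O(1/K)$. This error is zero if $a=b$. Omitting $o(n)$ users changes the sum by $o(n\psi_j(x))$. ∎

Call $v$ *safe* after $t$ openings if $m_v(t)+\mathbf 1(v\text{ is endorsed})\ge3$. If $\beta\sqrt\lambda\to\eta<\infty$, Lemma 4 shows that, uniformly for $t=\tau L\le T$,
$$\#\{\text{safe users in }V_0\}=\Big(\frac{\eta\tau^2}{2}+\frac{\tau^3}{6}+o(1)\Big)L. \tag{3}$$

Call $v$ *quiet* if it is not endorsed and has no $11$ among the first $T$ entries of either row. During the first $T$ openings, the true pair of an unmatched quiet user has weight one. So $Z$ contains every unmatched quiet user of the community, except possibly $i$. If $\beta=o(1)$, then with probability $1-n^{-\omega(1)}$ a fraction $1-o(1)$ of every community is quiet, because $Tp=o(1)$.

### 4.3 The Two-Mark Barrier

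In this subsection and the next, we assume that each pair is opened as soon as it is matched. This loses nothing, since an algorithm can ignore information.

**Theorem 1.** *Let $\Phi\le(1-\varepsilon)\Phi_2$. If $\beta\lambda=O(1)$, then $\limsup P^*<1$. If $\beta\lambda\to0$, then $P^*\to0$.*

*Proof.* Let $t_1=\lceil2\Phi_2\rceil$. Charge a guess if fewer than $t_1$ users are matched, the pair has at most one mark, and at least $\varepsilon n/(8K)$ users of its community are unmatched.

Consider the first $t_1$ matches of a successful run. At most $\Phi$ are requests. By Lemma 4, at most $(1+o(1))\Phi_2$ have two or more marks. At most $\varepsilon t_1/7$ are made in a community with fewer than $\varepsilon n/(8K)$ unmatched users, because such a community already contains $(1-\varepsilon/8)n/K$ matches. Hence at least $N=\lfloor\varepsilon\Phi_2/2\rfloor$ matches are charged guesses.

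Outside an event of probability $n^{-\omega(1)}$, every charged guess has $|Z|\ge\varepsilon n/(9K)$. Its weight is at most $w\theta(q)$. By (2), its risk is at least
$$\rho=\min\Big\{1,\ \frac{cq}{\beta+K/n}\Big\}.$$
Thus $N\rho\ge c\min\{\Phi_2,\ 1/(\beta\lambda+K\lambda/n)\}$. Since $K\lambda/n\to0$, Lemma 3 gives both claims. ∎

The seed bound in Theorem 2 of [1], read with the edge probabilities of the intersection graph, is asymptotic to $\Phi_2$. So no percolation algorithm improves that bound by a constant factor using labels alone, even with $n^\alpha$ communities.

### 4.4 The Three-Mark Barrier

For the exact constant we need the full expression in (2). It accounts for the possibility that the true partner of $i$ shares one of the marks of $(i,j)$.

**Theorem 2.** *In the critical window, suppose that $\varphi<\varphi^*(\eta)$. Then*
$$\limsup P^*\le\exp\Big(-\frac{\varphi^*(\eta)-\varphi}{\Gamma}\Big),$$
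*where the right side is zero if $\Gamma=0$.*

*Proof.* Charge every guess of score at most two among the first $\lfloor\tau^*L\rfloor$ matches. A right guess of higher score matches a safe user. By (3), outside an event of vanishing probability, a successful run makes at least
$$N=(\varphi^*(\eta)-\varphi-o(1))L$$
right charged guesses. Fix $\Gamma'>\Gamma$. We show that the expected number of right charged guesses with $R<1/(\Gamma'L)$ is $o(L)$. Lemma 3 then proves the theorem, on letting $\delta\to0$ and $\Gamma'\to\Gamma$.

There are at most $T$ charged guesses, so we may discard events of probability $o(1)$. Since $T=o(n/K)$, we may assume that $|Z|=(1-o(1))n/K$ at every charged guess. A guess of score at most one has weight at most $\max\{w,\theta(q)\}$, so (2) gives $LR\to\infty$. It remains to treat score two.

*Guesses marked by full columns.* Fix a small $\delta>0$. For a column with parameter $\nu$, put $\mu_\nu=\nu s(1-s)n/K$, which is at least $c\sqrt\lambda$. Call the column *full* at a given moment if at least $(1-2\delta)\mu_\nu$ unmatched quiet users have entry $01$ in it, and at least that many have entry $10$.

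Suppose a right guess $(i,j)$ has $m\in\{1,2\}$ marks, all from full columns. A user $v$ with entry $01$ in one of these columns gives $(i,\pi(v))$ a mark. Use $\prod\theta\ge1+\sum(\theta-1)$ and
$$\mu_\nu(\theta(\nu)-1)=(1+o(1))\frac nK\cdot\frac{s}{1-s}.$$
These give
$$\sum_{v\in Z}W(i,\pi(v))\ge(1-3\delta)\frac nK\Big(1+\frac{ms}{1-s}\Big).$$
The entries $10$ give the same bound for the other sum in (2). Since $|Z|\le n/K$,
$$R\ge(1-3\delta)^2\,\frac{n}{K\,W(i,j)}\Big(1+\frac{ms}{1-s}\Big)^2 .$$

If $m=1$, then $W(i,j)\le w\theta(q)$. If $m=2$, then $W(i,j)\le\theta(q)^2$. Therefore
$$R\ge(1-3\delta)^2\min\Big\{\frac{q}{K/n+\beta/(1-\beta)},\ \frac{(1-s^2)^2nq^2}{K}\Big\}. \tag{4}$$
We have $Lq=\lambda^{-1/2}/s^2$ and $Lnq^2=\lambda^{1/2}/s^4$. So (4) gives $LR\ge(1-3\delta)^2/(\Gamma+o(1))$, which exceeds $1/\Gamma'$ when $\delta$ is small.

*Other guesses are rare.* Consider the first $T$ columns of every array, $2KT$ columns in all. Call a column *thin* if it has fewer than $(1-\delta)\mu_\nu$ quiet users with entry $01$, or fewer than that many with entry $10$. Call it *damaged* if at least $\delta\mu_\nu$ of the first $T$ matched users have an entry other than $00$ in it. A column that is not full at a charged guess is thin or damaged.

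Given that a specified user has entry $11$ in a column, that column is thin with probability at most $2e^{-c\sqrt\lambda}$, by the Chernoff bound. So the expected number of users with an entry $11$ in a thin column is $o(L)$.

Damage depends on the algorithm, and we bound it uniformly. The number of entries other than $00$ held by a user is dominated by $\mathrm{Bin}(2T,p)$, whose mean is $O(\lambda^{-1/2})$. Users with four or more such entries hold $O(n\lambda^{-2})=o(L)$ of them in expectation. With high probability, therefore, every set of $T$ users holds at most $4T$ such entries. Then only $O(TK/\lambda)$ columns are damaged.

For a column $y$, let $z_y$ count the users that have entry $11$ in $y$ and are either endorsed or have another $11$ in the columns considered. Every right guess of score two marked by $y$ matches one of these users. The variable $z_y$ is binomial with mean $O(\sqrt\lambda/K)$. Since $\sqrt\lambda/K$ is bounded below, $\mathbb Ez_y^3=O(\lambda^{3/2}/K^3)$.

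On the event above, Hölder's inequality gives
$$\sum_{y\text{ damaged}}z_y\le O(TK/\lambda)^{2/3}\Big(\sum_y z_y^3\Big)^{1/3}.$$
The right side has expectation
$$O\big((TK/\lambda)^{2/3}(T\lambda^{3/2}/K^2)^{1/3}\big)=O(T\lambda^{-1/6})=o(L).$$
This completes the count. ∎

### 4.5 Fixed Thresholds

The algorithms of [1] match a pair as soon as it reaches its threshold. The *two-mark rule* opens at most $K$ pairs per round, and then matches pairs with at least two marks until none is left. The *two-threshold rule* opens one pair at a time. It uses threshold $r_c$ for the pairs of $F$ and $r_m\ge r_c$ for the others.

**Theorem 3.** *Let the seeds be $o(n)$ uniformly random users.*

*(i) If $\beta=0$ and $K=o(\sqrt n)$, the two-mark rule makes an error with probability $O(\lambda^2/K)$. It succeeds with probability at most $e^{-c\lambda^2/K}+o(1)$.*

*(ii) If $r_c=1$ and $1/\log n\le\beta\le1/2$, the two-threshold rule succeeds with probability $o(1)$.*

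*Proof.* Replace $T$ in the definition of quiet by $T'=\lfloor\delta n/\lambda\rfloor$, with $\delta$ a small constant. With probability $1-n^{-\omega(1)}$, at least a quarter of each community consists of quiet users that are not seeds. Neither rule matches these users during the first $T'$ openings of an error-free run. So $|Z|\ge n/(4K)$ at each right guess in that period. By Lemma 4, fewer than $n/2$ users are matched in that period, so a successful run outlasts it.

For (i), charge the guesses in this period that have two marks. In a successful run they include every non-seed with $m_v(T'-K)\ge2$ and $m_v(T')\le2$. By Lemma 4 there are at least $cn$ such users. Each guess has $R\ge cnq^2/K$ by (2), and Lemma 3 gives the bound on success.

For (ii), charge the guesses in this period that belong to $F$ and have one mark. A successful run makes at least $c\beta n$ of them, each with $R\ge cq/\beta$. Lemma 3 gives success probability at most $e^{-c\lambda}+o(1)$.

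It remains to bound the error probability in (i). Suppose the first error is $(v,\pi(v'))$, with its first two marks at openings $t_1<t_2$. Then $v$ has at most one mark in the first $t_2-K$ openings. Given the past, an opening marks the false pair with probability at most $p^2$. It marks the true pair of $v$ with probability between $qs^2$ and $p$. The event therefore has probability at most
$$p^4(1+t_2p)(1-qs^2)^{t_2-K-2}.$$
Since $Kq=o(1)$, the sum over $t_1<t_2$ is $O(q^2)$. There are at most $n^2/K$ choices of $(v,v')$. ∎

The first claim in (i) yields the error guarantee stated in Theorem 2 of [1]. We include a proof because, by our calculation, the sum in Equation (10) there has order $n\log^4n/K^2$.

## 5 An Optimal Percolation Algorithm

The fixed-threshold rules make far more risky guesses than they need. Algorithm 1 makes one only when no pair of score three or more is available. Call a mark *light* if it comes from another community, or if $a=b$. There are two types of candidates for a risky guess.

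- A *type 1 candidate* is a pair $(i,F(i))$ with a light mark.
- A *type 2 candidate* is a pair with two light marks that shares no vertex with another pair having two marks.

---
**Algorithm 1** Deferred Percolation with Side Information

---
**Require:** labels, $F$, a set of $\Phi\ge1$ seeds fixed in advance, and a switching time $t_0$

1. Match and open the seeds.
2. Repeat the following, where $t$ is the number of matched users.
   - If some pair has score at least three, match and open the first such pair.
   - Otherwise, if $t\ge T$, stop.
   - Otherwise, call the time $t$ *risky*. Take the candidates of type 1 if $t<t_0$, and of type 2 if $t\ge t_0$. Match and open a uniformly random one, or stop if there is none.

---

Each opening marks $O(\log^2n)$ pairs with high probability, so the algorithm can be run in time $n\,\mathrm{polylog}(n)$.

**Asymptotic Analysis** We compare the algorithm with a *guided run* on the same arrays. At risky times, the guided run chooses uniformly among the true candidates. It stops if there is none, or if a false pair reaches score three. Let $g_t$ and $f_t$ be the numbers of true and false candidates at a risky time $t$. Define
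$$\gamma_1(t)=\beta\lambda t,\qquad \gamma_2(t)=\frac{\lambda^2t^2}{2n},\qquad \rho_1=\frac q\beta,\qquad\rho_2=\frac{(1-s^2)^2nq^2}{K}.$$
Type 1 will be used only when $\beta>0$.

**Lemma 5.** *The guided run has the following properties with high probability.*

*(a) No false pair reaches score three. Once at least $T$ users are matched, the run continues to $n-o(n)$ users, and to all users if $bs^2>1$.*

*(b) Suppose type 1 is used only if $\beta\lambda\to\infty$. Suppose type 2 is used only if $\Phi\ge(1+\varepsilon)\Phi_2$ or $t\ge8\Phi_2$. Then $g_t\ge c\gamma_k(t)$ at all risky times of type $k$. For fixed $\delta>0$ and $t\ge\delta L$, the constant $c$ can be replaced by $1-o(1)$.*

*(c) If $\beta\sqrt\lambda\to\eta<\infty$ and $\Phi/L\to\varphi$, there are at most $(\varphi^*(\eta)-\varphi+o(1))_+L$ risky times.*

*Proof.* (a) Even if all columns are counted, the expected number of false pairs of score at least three is at most $n^2(2np^2)^3+n(2np^2)^2=o(1)$.

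Fix $\delta>0$, let $T\le t\le(1-\delta)n$, and put $x=\lambda t/n\ge3/\sqrt\lambda$. There are three ranges.

- If $x\le0.1$, then $\psi_3(x)\ge0.15x^3\ge1.35\,t/n$.
- If $0.1\le x\le\sqrt\lambda$, then $\psi_3(x)\ge c$ and $t/n=o(1)$.
- If $x\ge\sqrt\lambda$, then $\psi_3(x)=1-o(1)$.

In each range, Lemma 4 gives more than $t$ users with $m_v(t)\ge3$. One of them is unmatched, so the run continues.

If $bs^2>1$, choose $\delta$ with $(1-2\delta)bs^2>1$. By a union bound, every user has three entries $11$ among its first $(1-2\delta)n$ light entries. All these entries are read by time $(1-\delta)n$, so the run finishes.

(b) For type 1, let $C_t$ count the endorsed users with $m_v^\circ(t)\ge1$. Then $g_t\ge C_t-t$. With high probability, each community has $(1+o(1))\beta n/K$ endorsed users. While $C_t\le\beta n/4$, each opening therefore reads a fresh light entry for at least $\beta n/2$ endorsed users not yet counted. The increments of $C_t$ then dominate independent binomials of mean at least $\beta\lambda/2$.

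Since $\lambda T=o(n)$, the Chernoff bound gives $C_t\ge\beta\lambda t/4$ for all $t\le T$, except with probability $\sum_{t\ge1}e^{-\beta\lambda t/16}=o(1)$. For $t\ge\delta L$, Lemma 4 gives $C_t=(1+o(1))\beta\lambda t$.

For type 2, apply Lemma 4 to the non-seeds. At most $t-\Phi$ of them are matched. The expected number of false pairs with two marks among the first $T$ columns of the arrays is $O(n^2T^2p^4)=O(\lambda)$. So the condition on shared vertices excludes only $o(\Phi_2)$ true pairs. Writing $t=2y\Phi_2$, we get
$$g_t\ge\Phi_2\big((1-o(1))y^2-2y+\Phi/\Phi_2-o(1)\big),\qquad\gamma_2(t)=\Phi_2y^2 .$$
If $\Phi\ge(1+\varepsilon)\Phi_2$, then $y\ge1/2$, and we use $y^2-2y+1+\varepsilon\ge\varepsilon y^2/(1+\varepsilon)$. If $t\ge8\Phi_2$, we use $y^2-2y\ge y^2/2$. If $t\ge\delta L$, then $y\to\infty$.

(c) We may assume $\Phi<T$. A user matched at a risky time has score exactly two at that time. Its unread entries are independent of that choice, so it becomes safe by time $T$ with conditional probability at most $Tp=o(1)$. With high probability, only $o(L)$ such users become safe.

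Let $t=\tau L$ be the last risky time. All safe non-seeds are matched by then. By (3), at least $(\eta\tau^2/2+\tau^3/6-o(1))L$ matches were neither seeds nor risky guesses. Subtracting these and the seeds from $t+1$ proves the claim. ∎

**Lemma 6.** *There are nondecreasing functions $\bar f_1(t)$ and $\bar f_2(t)$, determined by the arrays, $\pi$ and $F$, such that $f_t\le\bar f_k(t)$ at risky times of type $k$ and*
$$\mathbb E\bar f_k(t)\le\rho_k\gamma_k(t).$$
*In the critical window, for fixed $\delta>0$, with high probability $\bar f_k(t)\le(1+o(1))\rho_k\gamma_k(t)$ for all $t\in[\delta L,T]$.*

*Proof.* Let $\bar f_1(t)$ count the choices of an unendorsed user $v$ and one of the first $t$ light columns, such that $v$ has first digit $1$ there and $\pi^{-1}(F(v))$ has second digit $1$. Every false type 1 candidate is counted. The mean is at most $nt(qs)^2=\rho_1\gamma_1(t)$.

Now let $(v,\pi(v'))$ be a false type 2 candidate. In two of the first $t$ light columns, $v$ has first digit $1$ and $v'$ has second digit $1$. Neither user has entry $11$ in both columns. Otherwise its true pair would have two marks and would share a vertex with the candidate. Let $\bar f_2(t)$ count such configurations. Its mean is at most
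$$\frac{n^2}{K}\cdot\frac{t^2}{2}\big((qs)^2(1-s^2)\big)^2=\rho_2\gamma_2(t).$$

Each count is a sum of indicators, and indicators that use disjoint entries are independent given $(\pi,F)$. Given that one indicator equals one, those sharing an entry with it have expected sum $O(1)$. For type 1, this sum is $O(1+q\log n)$, on the high-probability event that no vertex has more than $\log n$ preimages under $F$. For type 2, the four ways for two $2\times2$ submatrices to overlap give $O(1+tq^2+nq^2+ntq^3)$. So each conditional variance is at most a constant times the conditional mean.

For $t=\Theta(L)$, the two bounds on the means have orders $\sqrt\lambda$ and $\lambda/K$. Both tend to infinity in the critical window. Chebyshev's inequality on a fine finite grid, together with monotonicity, finishes the proof. ∎

Call a run *complete* if it makes no error and matches $n-o(n)$ users, or all users when $bs^2>1$.

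**Theorem 4.** *Suppose that $\Phi\ge(1+\varepsilon)\Phi_2$, or that $\Phi\ge1$ and $\beta\lambda\to\infty$. Then there is a switching time for which the following hold.*

*(i) If $\Phi\ge(1+\varepsilon)\Phi_3$, or $\beta\sqrt\lambda\to\infty$, or $K/\sqrt\lambda\to\infty$, the run of Algorithm 1 is complete with high probability.*

*(ii) In the critical window with $\Gamma>0$, the run is complete with probability at least $\exp(-(\varphi^*(\eta)-\varphi)_+/\Gamma)-o(1)$.*

*Proof.* Condition on the arrays, $\pi$ and $F$. The probability that Algorithm 1 follows a given complete trajectory equals its probability in the guided run times $\prod g_t/(g_t+f_t)$, where the product is over risky times. Put $H=\sum f_t/g_t$. Then
$$P(\text{complete})\ge\mathbb E\big[e^{-H}\,\mathbf 1(\text{the guided run is complete})\big]. \tag{5}$$

Under the hypothesis of Lemma 5(b), the guided run is complete with high probability. On the event of that lemma, the risky times of type $k$ before a fixed time $t'$ contribute to $H$ at most
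$$\sum_{1\le t<t'}\frac{\bar f_k(t)}{c\,\gamma_k(t)},\qquad\text{which has mean }O(t'\rho_k). \tag{6}$$
Direct calculation gives
$$L\rho_1=\frac1{s^2\beta\sqrt\lambda},\qquad L\rho_2=\frac{(1-s^2)^2\sqrt\lambda}{s^4K},\qquad\Phi_2\rho_1=\frac1{2s^2\beta\lambda}. \tag{7}$$

We use two schedules. Schedule 1 takes $t_0=T$. Schedule 2 takes $t_0=0$ under the first hypothesis of the theorem, and $t_0=8\Phi_2$ under the second. By (6) and (7), the type 1 phase of Schedule 2 contributes $o(1)$ to $H$ with high probability.

(i) If $\beta\sqrt\lambda\to\infty$, use Schedule 1. If $K/\sqrt\lambda\to\infty$, use Schedule 2. In both cases $H\to0$ in probability, and (5) gives the claim.

If $\Phi\ge(1+\varepsilon)\Phi_3$, use Schedule 1. There is no risky time if $\Phi\ge T$. Otherwise, pass to subsequences on which $\Phi/L$ converges and $\beta\sqrt\lambda$ has a limit in $[0,\infty]$. An infinite limit has just been treated. For a finite limit, Lemma 5(c) shows that there is no risky time, and Lemma 5(a) applies.

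(ii) Use Schedule $k$, where the $k$-th term attains the maximum in $\Gamma$. Then $L\rho_k\to1/\Gamma$. Fix $\delta>0$. By (6), the times before $\delta L$ contribute to $H$ at most a variable of mean $O(\delta)+o(1)$. By Lemmas 5(b) and 6, each later risky time contributes at most $(1+o(1))\rho_k$. By Lemma 5(c), these later contributions total at most $(\varphi^*(\eta)-\varphi)_+/\Gamma+o(1)$. Apply (5) and let $\delta\to0$. ∎

Theorems 1, 2 and 4(i), applied along subsequences, give the table in Section 1. Under the hypotheses of Theorem 4(ii), the upper and lower bounds agree:
$$\lim_{n\to\infty}P^*=\exp\left(-\frac{\Big(\frac13\big((\eta^2+2)^{3/2}-\eta^3\big)-\eta-\varphi\Big)_+}{\max\big\{s^2\eta,\ s^4\kappa/(1-s^2)^2\big\}}\right). \tag{8}$$

## 6 Conclusions

Formula (8) separates the roles of the three kinds of side information considered in [1]. Seeds reduce the number of risky guesses, labels reduce the risk of each guess, and an imperfect matching does both. In the critical window, $K$ communities give the same risk per guess as an imperfect matching of accuracy $K/((1-s^2)^2b\log n)$. Only the better of the two determines that risk. Choosing the seeds adaptively does not change the limit.

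The lower bounds concern algorithms that must avoid every error and that read edges only at matched vertices, or at few others as in Remark 1. They do not apply to algorithms that later revise their matches. We have not treated a bounded number of communities with $a>b$, where concentrating the work in one community may change the constants. Imperfect matchings that depend on the graphs also remain open.
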